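\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fmin}{\underline{f}_T}

\title{A short proof of consistency for data-adaptive\\ change-point detection via isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the consistency theorem of Anastasiou and Loizidou for
their change-point detection algorithm DAIS (Data Adaptive ISolation). It consists of one union
bound, one identity between four CUSUM statistics and one induction. The identity compares the
location error directly with a CUSUM statistic of pure noise. As a result, neither a cross term
between signal and noise nor the decay of the noiseless CUSUM around its peak has to be estimated.
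The assumptions and rates are those of the original theorem, and the result holds for every sample
size, with explicit constants. The argument extends to continuous, piecewise-linear signals and to
multivariate data.
\end{abstract}

\section{Introduction}

In a posteriori change-point detection, one observes
\begin{equation}\label{model}
X_t=f_t+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
and asks how many times, and where, the structure of the deterministic signal $f$ changes. The DAIS
algorithm of Anastasiou and Loizidou \cite{DAIS} looks for a change in intervals that grow around the
largest difference in the data. Their main result, Theorem~1 of \cite{DAIS}, concerns
piecewise-constant signals. It says that, with probability $1-O(1/T)$, DAIS finds the correct number
of change-points and locates a jump of size $\Delta$ to within $O(\Delta^{-2}\log T)$. The contrast
function is the absolute CUSUM statistic
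\begin{equation}\label{cusum}
C^b_{s,e}(y)=\sqrt{\frac{(b-s+1)(e-b)}{e-s+1}}\;\bigl|\bar y_{s:b}-\bar y_{b+1:e}\bigr|,
\qquad s\le b<e,
\end{equation}
where $\bar y_{u:v}$ is the average of $y_u,\dots,y_v$.

Earlier consistency proofs fall into two groups, as do the methods they treat. For
optimization-based methods, the fitted segmentation is compared with one into which true
change-points have been inserted, a device familiar from the least-squares theory of \cite{YaoAu}.
Wang, Yu and Rinaldo \cite{WYR} analyze $\ell_0$-penalized least squares by local comparisons of
segmentations, using only a uniform bound on the CUSUM statistics of the noise. Theirs is the earlier
argument closest in spirit to ours. Zheng, Eckley and Fearnhead \cite{ZEF} reduce the consistency of
penalized cost methods to their behavior on data with at most one change.

For methods based on a contrast function, the usual argument goes back to Fryzlewicz \cite{WBS}. It
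was streamlined by Baranowski, Chen and Fryzlewicz \cite{NOT}, and their version is the one used for
Isolate-Detect \cite{ID} and for DAIS. The difference between the squared contrasts at the true and
the estimated location is expanded into a signal term, a noise term and a cross term. The signal term
is computed in a separate lemma (Lemma~4 of \cite{NOT}), the cross term is controlled on a second
high-probability event, and a quadratic inequality is then solved. The analysis of Wild Binary
Segmentation in \cite{WYR} also uses a second bound on the noise.

In this paper, that expansion is replaced by one observation. If $b$ maximizes the CUSUM statistic on
$[s,e]$ and $s\le r<b$, then
\begin{equation}\label{idea}
C^r_{s,b}(X)\le C^b_{r+1,e}(X).
\end{equation}
When $r$ is the only change-point in $[s,e]$, the right-hand side is pure noise. The jump at $r$ is
therefore barely visible on $[s,b]$, and for a detected change this forces $b$ to be close to $r$.
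Inequality \eqref{idea} follows from the classical fact that a squared CUSUM statistic is a reduction
in the residual sum of squares (see, for example, \cite{FF,WYR}). We claim no novelty for this algebra,
only for its use to shorten the proof.

The second simplification concerns the recursion. The proof in \cite{DAIS} treats the first detection
and the neighboring change-points separately, and distinguishes the side from which the expanding
intervals arrive. Here a single invariant covers all cases, including rounding and the rule that stops
the algorithm on short intervals. Three ideas are retained from earlier work: the union bound of
\cite{WBS}, the use of the threshold to keep a detected change away from the end-points, as in
\cite{NOT}, and the isolation mechanism of \cite{DAIS}.

Section~\ref{method} describes the algorithm, and Section~\ref{theory} states the results for
piecewise-constant and piecewise-linear signals. Section~\ref{ext} treats multivariate data and
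Section~\ref{conc} concludes. The whole proof of the main theorem is in Appendix~\ref{appA}.
Appendices~\ref{appB} and~\ref{appC} are needed only for the two further results.

\section{Methodology}\label{method}

\subsection{Simple example}

The mechanism behind \eqref{idea} can be seen on $X=(0,0,1,1,3,3)$. Splitting first at $2$ and then
at $4$ gives the squared contrasts $(C^2_{1,6})^2=16/3$ and $(C^4_{3,6})^2=4$. Splitting first at $4$
and then at $2$ gives $(C^4_{1,6})^2=25/3$ and $(C^2_{1,4})^2=1$. Both orders end with the same three
blocks, and both totals are $28/3$. Hence the order with the larger first contrast has the smaller
second contrast, which is \eqref{idea} with $r=2$ and $b=4$.

\subsection{The DAIS algorithm}\label{alg}

All intervals are sets of integers. The algorithm has an expansion parameter
$\lambda_T\in\{1,2,\dots\}$ and a threshold $\zeta_T>0$. We call $[u,v]$ \emph{significant} if
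$C^b_{u,v}(X)>\zeta_T$ for some $b\in[u,v)$. DAIS is first called on $[1,T]$, and a call on $[s,e]$
runs as follows.
\begin{enumerate}
\item If $e-s<3$, stop. Otherwise let $d=d_{s,e}$ maximize $|X_{t+1}-X_t|$ over $s\le t<e$.
\item Examine the intersections with $[s,e]$ of
\[
[d,\,d+\lambda_T-1],\quad [d-\lambda_T,\,d+\lambda_T-1],\quad [d-\lambda_T,\,d+2\lambda_T-1],\quad
[d-2\lambda_T,\,d+2\lambda_T-1],\ \dots
\]
in this order, up to and including $[s,e]$ itself. If none is significant, stop.
\item Let $[u,v]$ be the first significant interval. Record a maximizer of $b\mapsto C^b_{u,v}(X)$
as an estimated change-point, and call DAIS on $[s,u]$ and on $[v,e]$.
\end{enumerate}
Ties may be broken in any way. Of the list of intervals, we use only that it is nested and that it
includes
\begin{equation}\label{window}
W_k=[d-k\lambda_T,\ d+k\lambda_T-1]\cap[s,e]\qquad\text{for every }k\ge1 .
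\end{equation}

\subsection{Location of the largest difference}

Let $r_1<\dots<r_N$ be the change-points, put $r_0=0$ and $r_{N+1}=T$, and let
$\delta_T=\min_{0\le j\le N}(r_{j+1}-r_j)$. We say that $[u,v]$ \emph{covers} $r_j$ if $u\le r_j<v$.
As in Section~2.3 of \cite{DAIS}, a constant $n\ge3/2$ is fixed, and it is assumed throughout that
\begin{equation}\label{lambda}
\lambda_T\le \frac{\delta_T}{2n}.
\end{equation}
A search that starts midway between two change-points reaches both at the same time. This is excluded
in \cite{DAIS} by the requirement
\begin{equation}\label{mid}
\Bigl|d_{s,e}-\frac{r_j+r_{j+1}}2\Bigr|\ge\frac{3\delta_T}{4n},\qquad j=1,\dots,N-1,
\end{equation}
which is written there, equivalently, as membership of a union of intervals.

\section{Theory}\label{theory}

In this section the $\epsilon_t$ in \eqref{model} are independent $\mathcal N(0,1)$ variables. The
output of DAIS is denoted by $\hat r_1<\dots<\hat r_{\hat N}$. The size of the $j$th change is
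$\Delta_j$, and $\fmin=\min_j\Delta_j$. If $N=0$, we take $\fmin=\infty$, and the statements about
locations are vacuous.

\subsection{Piecewise-constant signals}

Here $f$ is constant on each $[r_{j-1}+1,r_j]$, and $\Delta_j=|f_{r_j+1}-f_{r_j}|>0$. The assumptions
are those of \cite{DAIS}.
\begin{enumerate}
\item[(A1)] Condition \eqref{mid} holds in every call on an interval that covers a change-point.
\item[(A2)] $\sqrt{\delta_T}\,\fmin\ge\underline C\sqrt{\log T}$, where the constant $\underline C$
is sufficiently large.
\end{enumerate}

\begin{theorem}[Theorem 1 of \cite{DAIS}]\label{main}
Let $f$ be piecewise-constant, and assume (A1) and (A2). Put $C_1=8\sqrt2$, $C_2=1/(4\sqrt n)$,
$C_3=64$ and $C_4=1/(12\sqrt\pi)$. If $C_1\sqrt{\log T}\le\zeta_T<C_2\sqrt{\delta_T}\,\fmin$, then
\[
\Prob\Bigl(\hat N=N,\ \max_{j=1,\dots,N}|\hat r_j-r_j|\,\Delta_j^2\le C_3\log T\Bigr)
\ge1-\frac{C_4}{T}.
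\]
\end{theorem}

There is no requirement that $T$ be large. Assumption (A2) serves only to make the range of thresholds
non-empty, for which $\underline C>C_1/C_2$ is enough. Assumption (A1) concerns the data and, as in
\cite{DAIS}, it is used pathwise: we exhibit an event of probability at least $1-C_4/T$ on which (A1)
implies the conclusion.

The original statement leaves its constants unspecified. Its proof uses $C_1=4+6\sqrt2$,
$C_3=48+32\sqrt2$ and $C_4=1/(6\sqrt\pi)$, each larger than the value above. Our $C_2$ is chosen for
simplicity. The proof works for all thresholds satisfying \eqref{range} below, and these include all
those allowed by the constants of \cite{DAIS} when $\delta_T/(2n)$ is an integer.

\subsection{Continuous, piecewise-linear signals}

Now $f$ is affine on each $[r_{j-1},r_j]\cap[1,T]$, and
$\Delta_j=|f_{r_j-1}-2f_{r_j}+f_{r_j+1}|>0$. The point $d_{s,e}$ maximizes
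$|X_{t+2}-2X_{t+1}+X_t|$ over $s\le t\le e-2$. The contrast is that of \cite{NOT}, namely
$C^b_{u,v}(y)=|\langle y,\phi^b_{u,v}\rangle|$ for $u<b<v$. The vector $\phi^b_{u,v}$ is obtained from
$t\mapsto(t-b)_+$ on $[u,v]$ by subtracting its least-squares affine fit and scaling to unit length
(see also Section~4.1 of \cite{LABS}). For $b=u$ the contrast is zero. Assumption (A2) is replaced by
the following.
\begin{enumerate}
\item[(A3)] $\delta_T^{3/2}\fmin\ge C^*\sqrt{\log T}$, where the constant $C^*$ is sufficiently large.
\end{enumerate}

\begin{theorem}[Theorem 2 of \cite{DAIS}]\label{linear}
Let $f$ be continuous and piecewise-linear, and assume (A1) and (A3). If
$30\sqrt{2\log T}\le\zeta_T<(\delta_T/n)^{3/2}\fmin/60$, then
\[
\Prob\Bigl(\hat N=N,\ \max_{j=1,\dots,N}|\hat r_j-r_j|\,\Delta_j^{2/3}\le12(\log T)^{1/3}\Bigr)
\ge1-\frac1{6T}.
\]
\end{theorem}

\section{Extension to multivariate models}\label{ext}

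Let $X_t$ take values in $\R^p$ and let $f$ be piecewise-constant. The $\epsilon_t$ are independent
$\mathcal N_p(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal. Let $L$ be one of the norms
$L_2(x)=(p^{-1}\sum_ix_i^2)^{1/2}$ and $L_\infty(x)=\max_i|x_i|$. The algorithm MDAIS of \cite{DAIS}
aggregates the coordinates as in \cite{MID}. It is obtained by replacing the absolute value with $L$ in
\eqref{cusum} and in the definition of $d_{s,e}$, and the rule $e-s<3$ with $e-s<1$. Put
$\Delta_j=L(f_{r_j+1}-f_{r_j})$.

For $L=L_2$, let $\alpha_j=\Delta_j$. For $L=L_\infty$, let $\alpha_j$ be the absolute jump at $r_j$ of
a coordinate that attains the maximum contrast when $\hat r_j$ is recorded. This choice of $\alpha_j$
and the normalization of $\Sigma$ follow the outline of proof given for Theorem~3 of \cite{DAIS}.

\begin{theorem}\label{multi}
Assume (A1), and let $C_1,\dots,C_4$ be as in Theorem~\ref{main}. If
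$C_1\sqrt{\log(Tp^{1/4})}\le\zeta_T<C_2\sqrt{\delta_T}\,\fmin$, then the output of MDAIS satisfies
\[
\Prob\Bigl(\hat N=N,\ \max_{j=1,\dots,N}|\hat r_j-r_j|\,\alpha_j^2\le C_3\log(Tp^{1/4})\Bigr)
\ge1-\frac{C_4}{T}.
\]
\end{theorem}

\section{Conclusions}\label{conc}

The bound on the noise that rules out false detections is enough to give the accuracy of DAIS as well.
Once that bound holds, the proof of Theorem~\ref{main} is deterministic, so it applies to any noise
for which such a bound is available. The part that bounds the location error does not depend on how the
interval was found. It can therefore be used for other methods that maximize the CUSUM statistic on a
significant interval with a single change, such as those of \cite{ID,NOT}.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We need one identity, which says that the order of two splits does not matter.

\begin{lemma}\label{swap}
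For every vector $y$ and all $u\le r<b<v$,
\[
C^r_{u,v}(y)^2+C^b_{r+1,v}(y)^2=C^b_{u,v}(y)^2+C^r_{u,b}(y)^2 .
\]
\end{lemma}

\begin{proof}
Let $Q_{s,e}=(e-s+1)\,\bar y_{s:e}^{\,2}$. Since
$\frac{\ell m}{\ell+m}(x-z)^2=\ell x^2+mz^2-\frac{(\ell x+mz)^2}{\ell+m}$, we have
$C^t_{s,e}(y)^2=Q_{s,t}+Q_{t+1,e}-Q_{s,e}$. Both sides of the identity are therefore equal to
$Q_{u,r}+Q_{r+1,b}+Q_{b+1,v}-Q_{u,v}$.
\end{proof}

The proof has three steps. Step~1 bounds the noise, Step~2 shows that an isolated change-point is
located accurately, and Step~3 shows that every change-point is detected exactly once, in isolation.

\begin{proof}[Proof of Theorem \ref{main}]
Put $\tau=\sqrt{8\log T}$ and $g=\lfloor\delta_T/(2n)\rfloor$. By \eqref{lambda} and $n\ge3/2$, we have
$1\le\lambda_T\le g$ and $\delta_T/(4n)\le g\le\delta_T/3$; in particular $T\ge3$. The bounds on the
threshold give $\zeta_T\ge4\tau$ and $\fmin\sqrt{g/2}>\sqrt2\,\zeta_T$, so that
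\begin{equation}\label{range}
4\tau\le\zeta_T<\fmin\sqrt{g/2}-\tau .
\end{equation}

\medskip\noindent\textbf{Step 1: The noise.}
Let $E$ be the event that $C^b_{u,v}(\epsilon)\le\tau$ for all $1\le u\le b<v\le T$. There are fewer
than $T^3/6$ such triples, and each statistic is the absolute value of a standard normal variable.
Hence
\[
\Prob(E^c)\le\frac{T^3}6\cdot\frac{2\exp(-\tau^2/2)}{\tau\sqrt{2\pi}}\le\frac1{12\sqrt\pi\,T}.
\]
We work on $E$ from now on. The triangle inequality gives $|C^b_{u,v}(X)-C^b_{u,v}(f)|\le\tau$. If
$[u,v]$ covers only the change-point $r$, of size $\Delta$, then \eqref{cusum} and
$\ell m/(\ell+m)\ge\min\{\ell,m\}/2$ yield
\begin{equation}\label{visible}
C^r_{u,v}(X)\ge\Delta\sqrt{\min\{r-u+1,\ v-r\}/2}-\tau .
\end{equation}
Together with \eqref{range}, this gives two facts.
\begin{enumerate}
\item[(a)] If an interval covers no change-point, all its contrasts are at most $\tau$, and it is not
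significant.
\item[(b)] If an interval covers only the change-point $r$ and includes $[r-g,r+g]$, it is significant.
\end{enumerate}

\noindent\textbf{Step 2: Accuracy.}
Let $[u,v]$ be significant and cover only the change-point $r$, of size $\Delta$, and let $b$ maximize
its contrast. We claim that
\begin{equation}\label{accuracy}
|b-r|\,\Delta^2\le8\tau^2=64\log T .
\end{equation}
This is trivial if $b=r$, and by reversing time we may assume $b>r$. Since
$C^b_{u,v}(X)\ge C^r_{u,v}(X)$, Lemma~\ref{swap} and (a) give
\[
C^r_{u,b}(X)\le C^b_{r+1,v}(X)\le\tau .
\]
Write $\ell=r-u+1$. Applying \eqref{visible} to $[u,b]$, we get
$\min\{\ell,\ b-r\}\,\Delta^2\le8\tau^2$. On the other hand, the averages of $f$ over $[u,b]$ and
$[b+1,v]$ differ by $\ell\Delta/(b-u+1)$, so significance gives
\[
3\tau\le\zeta_T-\tau<C^b_{u,v}(f)\le\frac{\ell\Delta}{\sqrt{b-u+1}}\le\sqrt\ell\,\Delta .
\]
Thus $\ell\Delta^2>9\tau^2$. The minimum must then be $b-r$, which proves \eqref{accuracy}.

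\medskip\noindent\textbf{Step 3: Isolation.}
Call $[s,e]$ \emph{admissible} if every change-point $r$ that it covers satisfies $s+g<r\le e-g$. The
interval $[1,T]$ is admissible, because $\delta_T\ge3g>g+1$. In view of Step~2, it remains to prove
the following.
\begin{quote}
A call on an admissible interval, together with its subcalls, returns one estimate for each
change-point covered, in the same order, and nothing else. Each estimate is recorded on a significant
interval that covers only the corresponding change-point.
\end{quote}
We use induction on the number of change-points covered by $[s,e]$. If there are none, nothing is
returned, by (a). Otherwise $e-s\ge2g+1\ge3$, so the search takes place. Let $r$ be a covered
change-point nearest to $d=d_{s,e}$, and put $\rho=|r-d|$. Every other covered change-point $r'$
satisfies
\begin{equation}\label{gap}
|r'-d|\ge\rho+3g .
\end{equation}
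Indeed, if $d$ is not strictly between $r$ and $r'$, then $|r'-d|-\rho=|r'-r|\ge\delta_T\ge3g$. If it
is, it suffices to take for $r'$ the first change-point beyond $d$. Then $r$ and $r'$ are consecutive,
and (A1) gives $|r'-d|-\rho=|2d-r-r'|\ge3\delta_T/(2n)\ge3g$.

Since $\lambda_T\le g$, there is a $k$ with $\rho+g<k\lambda_T\le\rho+2g$. By the first of these
inequalities and admissibility, the interval $W_k$ in \eqref{window} includes $[r-g,r+g]$. By the
second and \eqref{gap}, every other covered change-point satisfies
\begin{equation}\label{far}
r'\le d-k\lambda_T-g\qquad\text{or}\qquad r'\ge d+k\lambda_T+g .
\end{equation}
So $W_k$ covers only $r$, and it is significant by (b). The search therefore ends at a significant
interval $[u,v]\subseteq W_k$. By (a), this interval covers a change-point, which can only be $r$.

By \eqref{far}, every other covered change-point has $r'\le u-g$ or $r'>v+g$. Hence $[s,u]$ and
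$[v,e]$ are admissible, and they cover exactly those change-points covered by $[s,e]$ that lie to the
left and to the right of $r$, respectively. The induction hypothesis applies to both. Their estimates
lie in $[s,u)$ and $[v,e)$, while that of $r$ lies in $[u,v)$, so the order is preserved.
\end{proof}

\section{Proof of Theorem \ref{linear}}\label{appB}

Keep $\tau$ and $g$ as above. Step~3 uses the contrast only through (a) and (b), so only Steps~1 and~2
need to be adapted. The bounds on the threshold and $g\ge\delta_T/(4n)$ now give $\zeta_T\ge15\tau$
and $g^{3/2}\fmin/7>\frac{15}{14}\zeta_T>\zeta_T+\tau$.

Let $h_{u,v}$ be the residual of $f$ on $[u,v]$ after its least-squares affine fit, and let
$\|\cdot\|$ be the Euclidean norm. Then $C^b_{u,v}(f)\le\|h_{u,v}\|$ for all $b$, and $h_{u,v}=0$ if
$[u,v]$ covers no change-point. Suppose that it covers only $r$, of size $\Delta$, and put
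$m=\min\{r-u,v-r\}$. Then
\begin{equation}\label{kink}
m^{3/2}\Delta/7\le\|h_{u,v}\|\le m^{3/2}\Delta .
\end{equation}
For the upper bound, extend the longer affine piece of $f$ to $[u,v]$. Its squared error is
$\Delta^2\sum_{i=1}^mi^2\le m^3\Delta^2$. For the lower bound, restrict to $[r-m,r+m]$, where $f$
differs from an affine function by $\pm\frac\Delta2|t-r|$. By symmetry, the best affine fit to $|t-r|$
there is a constant $c$. Hence
\[
\|h_{u,v}\|^2\ge\frac{\Delta^2}4\sum_{i=0}^m(i-c)^2\ge\frac{m(m+1)(m+2)}{48}\,\Delta^2
\ge\frac{m^3\Delta^2}{49}.
\]
Moreover, if $m\ge1$, then $h_{u,v}$ is a non-zero multiple of $\phi^r_{u,v}$, and so
$C^r_{u,v}(f)=\|h_{u,v}\|$.

\medskip\noindent\textbf{Step 1: The noise.}
For $u<b<v$, let $P^b_{u,v}$ be the orthogonal projection onto the span of $\phi^b_{u,v}$ and
$h_{u,v}$. This space is deterministic and has dimension at most two. Since
$\Prob(\chi^2_2>\tau^2)=T^{-4}$, with probability at least $1-1/(6T)$ we have
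$\|P^b_{u,v}\epsilon\|\le\tau$ for all such triples. On this event
$|C^b_{u,v}(X)-C^b_{u,v}(f)|\le\tau$. Fact (a) follows at once, and (b) follows from \eqref{kink} with
$m\ge g$.

\medskip\noindent\textbf{Step 2: Accuracy.}
Let $[u,v]$ be significant and cover only $r$, and let $b$ maximize its contrast. Then
$\|h_{u,v}\|>\zeta_T-\tau\ge14\tau$, so \eqref{kink} gives
\begin{equation}\label{margin}
\min\{r-u,\ v-r\}^{3/2}\Delta>14\tau .
\end{equation}
The vector $x=P^b_{u,v}X=h_{u,v}+P^b_{u,v}\epsilon$ is within $\tau$ of the line $\R\phi^r_{u,v}$.
Both unit vectors $\phi^b_{u,v}$ and $\phi^r_{u,v}$ lie in the range of the projection, so the choice
of $b$ gives $|\langle x,\phi^b_{u,v}\rangle|\ge|\langle x,\phi^r_{u,v}\rangle|$. By Pythagoras'
theorem, $x$ is also within $\tau$ of the line $\R\phi^b_{u,v}$, and so $h_{u,v}$ is within $2\tau$ of
that line.

Consequently, $f$ is within $2\tau$ on $[u,v]$ of a function that is affine on $[u,b]$ and on $[b,v]$.
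If $b>r$, this gives $\|h_{u,b}\|\le2\tau$, and \eqref{kink} yields
$\min\{r-u,b-r\}^{3/2}\Delta\le14\tau$. By \eqref{margin}, the minimum is $b-r$. If $b<r$, use $[b,v]$
in place of $[u,b]$. In all cases $|b-r|^3\Delta^2\le196\tau^2<12^3\log T$. \qed

\section{Proof of Theorem \ref{multi}}\label{appC}

Take $\tau=\sqrt{8\log(Tp^{1/4})}$, so that \eqref{range} holds and $\exp(-\tau^2/2)=T^{-4}/p$. The
union bound of Appendix~\ref{appA}, now taken over coordinates as well, shows that with probability at
least $1-C_4/T$ all CUSUM statistics of all noise coordinates are at most $\tau$. As $L$ is a norm and
$L\le L_\infty$, the aggregated contrast then satisfies $|C^b_{u,v}(X)-C^b_{u,v}(f)|\le\tau$. Hence
\eqref{visible}, (a), (b) and Step~3 of Appendix~\ref{appA} hold as written.

If $L=L_2$, the squared contrast is the average of the squared contrasts of the coordinates. It
therefore satisfies Lemma~\ref{swap}, and Step~2 of Appendix~\ref{appA} also holds as written. If
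$L=L_\infty$, then $\hat r_j$ maximizes the univariate contrast of the coordinate that defines
$\alpha_j$, and this maximum exceeds $\zeta_T$. That coordinate must then jump at $r_j$, and the
univariate Step~2 applies to it. In both cases $|\hat r_j-r_j|\,\alpha_j^2\le8\tau^2$. \qed

\begin{thebibliography}{10}

\bibitem{ID} A.~Anastasiou and P.~Fryzlewicz. Detecting multiple generalized change-points by
isolating single ones. \emph{Metrika}, 85(2):141--174, 2022.

\bibitem{DAIS} A.~Anastasiou and S.~Loizidou. Data-adaptive structural change-point detection via
isolation. \emph{Statistics and Computing}, 2025. arXiv:2404.19344.

\bibitem{MID} A.~Anastasiou and A.~Papanastasiou. Generalized multiple change-point detection in the
structure of multivariate, possibly high-dimensional, data sequences. \emph{Statistics and Computing},
33(5):94, 2023.

\bibitem{NOT} R.~Baranowski, Y.~Chen and P.~Fryzlewicz. Narrowest-over-threshold detection of multiple
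change points and change-point-like features. \emph{Journal of the Royal Statistical Society,
Series~B}, 81(3):649--672, 2019.

\bibitem{FF} P.~Fearnhead and P.~Fryzlewicz. Detecting a single change-point. arXiv:2210.07066, 2022.

\bibitem{WBS} P.~Fryzlewicz. Wild binary segmentation for multiple change-point detection.
\emph{The Annals of Statistics}, 42(6):2243--2281, 2014.

\bibitem{LABS} P.~Fryzlewicz. LABS: Extending the scope of binary segmentation via a look-ahead device.
arXiv:2608.21122, 2026.

\bibitem{WYR} D.~Wang, Y.~Yu and A.~Rinaldo. Univariate mean change point detection: Penalization,
CUSUM and optimality. \emph{Electronic Journal of Statistics}, 14(1):1917--1961, 2020.

\bibitem{YaoAu} Y.-C.~Yao and S.~T.~Au. Least-squares estimation of a step function.
\emph{Sankhy\=a, Series~A}, 51:370--381, 1989.

\bibitem{ZEF} C.~Zheng, I.~A.~Eckley and P.~Fearnhead. Consistency of a range of penalised cost
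approaches for detecting multiple changepoints. arXiv:1911.01716, 2019 (revised 2022).

\end{thebibliography}
\end{document}
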